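# An Exact Characterization of Differentially-Private Learning in Heterogeneous Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a wireless multicast network with arbitrary nonnegative channel gains can compute under differential privacy, for every family of colluding nodes and all interactive protocols. The network is equivalent to an explicit trust model. If receiver noise is absent or known to the colluders, the trusted sets are the blocks of the finest partition of the honest nodes on which the cut rank of the gain matrix is additive. If the noise is hidden, it is worth exactly one trusted helper per receiver. This gives a necessary and sufficient condition for matching a trusted curator, risk bounds for strongly convex learning, and sharp collusion thresholds. A fully connected noiseless network of $K$ nodes with generic gains drops from the central to the local model at $K/2$ colluders. On $R$-regular expanders of large girth the drop occurs at $2R-1$ colluders, whereas private wires already fail at $R$.

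## I. Introduction

In wireless decentralized learning (DL), a transmission reaches all neighbors of the sender, and each receiver hears a weighted sum of transmissions. The first effect exposes data and the second conceals it. Their balance is set by the channel gains, and it limits the accuracy that is possible under differential privacy (DP).

Ziaeddini, Yakimenka and Kliewer [1] study this balance for heterogeneous gains. They split each node's power between its model and Gaussian noise through a heuristic linear program, and obtain per-epoch privacy with logarithmic regret. Their follow-up [2] also credits thermal noise toward the privacy requirement, as [3] does for a single server. These are guarantees for particular algorithms. They leave open what a given network allows, and whether heterogeneity is a real obstacle.

More is known without superposition. Decentralization amplifies privacy [4], and pairwise secrets give central-DP accuracy through canceling noise [5]. Ghazi et al. [6] bound the aggregation error when each party trusts prescribed others. Franklin and Yung [7] treat private communication over multicast channels that do not interfere.

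At the physical layer, secret-key rates are governed by partition formulas [8], [9], and noisy channels yield keys [10] and oblivious transfer [11]. Oblivious transfer has also been studied on graphs [12] and over multiple-access channels without collusion [13]. Network equivalence replaces point-to-point wiretap channels by noiseless links [14]. To our knowledge, no previous result characterizes DP on a network that has multicast, superposition and colluding receivers.

This paper gives such a characterization. Theorems 1 and 2 show that the network has exactly the same privacy–accuracy trade-offs, for every task, as a trust model computed from its gain matrix. No trust or shared secret is assumed. The main new ingredient is a decomposition of the honest nodes by cut rank, together with a single over-the-air masking scheme that attains this decomposition for all coalitions at once. Corollary 1 identifies the networks that match a trusted curator, Theorem 3 bounds the learning risk, and Section IV finds the thresholds.

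## II. System Model

The nodes are $V=\{1,\dots,K\}$, with $K\ge2$. The gain from $j$ to $i$ is $H_{ij}\ge0$, written $|h_{ji}|$ in [1], and $H_{ii}=0$. The gains are fixed and known, and the graph of nonzero gains is strongly connected. Nodes are full duplex. In each slot they transmit $s\in\mathbb R^V$, with $\mathbb E s_j^2\le p_j$ for given $p_j>0$, and receive
$$y=Hs+z,$$
where the noise samples $z_i\sim\mathcal N(0,\sigma_i^2)$ are independent.

A *protocol* uses any fixed finite number of slots. Each $s_j$ is a measurable function of the dataset $D_j$, the private randomness of $j$, and its past observations. At the end, node 1 computes an output, which is made public.

**Assumption 1.** Each dataset consists of $n$ records from a finite universe, and the output takes finitely many values.

A coalition $S\subsetneq V$ follows the protocol and pools its information. Its *view* consists of the output and of its members' data, randomness and observations. We distinguish two cases.

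- With **untrusted noise**, $\sigma_i\ge0$ and the view also contains $z_i$ for $i\in S$. This covers the noiseless model of [1], and colluders with arbitrarily good receivers.
- With **trusted noise**, every $\sigma_i$ is positive and the noise samples are not revealed.

**Definition 1.** Let $\mathcal S$ be a family of coalitions such that every node lies outside at least one of them. A protocol is *$(\epsilon,\delta)$-private* if, for every $S\in\mathcal S$ and $j\notin S$, the view of $S$ is $(\epsilon,\delta)$-DP in $D_j$. That is,
$$\mathbb P_D[\text{view}\in O]\le e^\epsilon\,\mathbb P_{D'}[\text{view}\in O]+\delta$$
for all events $O$ and all inputs $D,D'$ that differ in one record of node $j$.

This guarantee covers the whole execution. We compare the network with the following idealization, which extends the trust graphs of [6].

**Definition 2.** A *trust model* consists of a finite set of parties $P\supseteq V$ and a family $\mathcal W$ of *trusted sets* $W\subseteq P$, each containing a node. Parties outside $V$ are *helpers* and hold no data. All pairs have private links, over which they exchange finitely many bits on a fixed schedule, and node 1 announces the output. A protocol is $(\epsilon,\delta)$-private if the view of $P\setminus W$ is $(\epsilon,\delta)$-DP in $D_j$ for all $W\in\mathcal W$ and $j\in W\cap V$.

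The *local model* has $P=V$ and singleton trusted sets. In the *central model*, a curator applies any DP mechanism to the pooled data.

**Definition 3.** Two models are *equivalent* if, for every $(\epsilon,\delta)$-private protocol in either one and every $\gamma>0$, the other has an $(\epsilon,\delta+\gamma)$-private protocol whose output is within total variation distance $\gamma$ on every input.

We call an error *negligible* if it can be made arbitrarily small in total variation on all inputs. An error $\gamma'$ in the views increases $\delta$ by at most $(1+e^\epsilon)\gamma'$. Finitely many negligible errors therefore do not affect equivalence.

For the learning problem, let $F=\sum_jf_j$ with $f_j(x)=\frac1{Kn}\sum_{d\in D_j}\ell(x;d)$.

**Assumption 2.** The set $\Omega\subset\mathbb R^m$ is compact and convex. Each $\ell(\cdot;d)$ is $\mu$-strongly convex on $\Omega$, with gradient norm at most $G$.

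## III. Proposed Algorithm

We first identify the groups of nodes that can keep a secret from a coalition. We then build masks that protect all such groups simultaneously.

Write $H[A,B]$ for the submatrix with rows $A$ and columns $B$. The *cut rank* of $A\subseteq V$, familiar from deterministic relay networks [15], is
$$r(A)=\operatorname{rank}H[V\setminus A,\,A].$$
A partition of $U\subseteq V$ is *additive* if the cut ranks of its blocks sum to $r(U)$. With $\circ$ denoting the entrywise product, define
$$Z(U)=\{u\in\mathbb R^V:\ u\text{ and }Hu\text{ are supported on }U\},$$
$$\mathcal A(U)=\{w\text{ supported on }U:\ H(w\circ u)=w\circ Hu\ \text{ for all }u\in Z(U)\}.$$
Thus $Z(U)$ consists of the transmissions of $U$ that cancel at every other receiver.

**Lemma 1.** Every nonempty $U$ has a unique finest additive partition. Its blocks, called the *cells* of $U$, are the minimal nonempty sets $C$ with $\mathbf 1_C\in\mathcal A(U)$. Each cell satisfies $\mathcal A(C)=\mathbb R\mathbf 1_C$.

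*Proof.* We have $\dim Z(A)=|A|-r(A)$. For any partition of $U$ into blocks $A$, the direct sum $\bigoplus Z(A)$ is contained in $Z(U)$. The partition is therefore additive exactly when $\bigoplus Z(A)=Z(U)$.

This equality holds if and only if every block satisfies $\mathbf 1_A\in\mathcal A(U)$. Indeed, if $\mathbf 1_A\in\mathcal A(U)$ and $u\in Z(U)$, then $H(\mathbf 1_A\circ u)$ is supported on $A$, so $\mathbf 1_A\circ u\in Z(A)$. Conversely, if $u=\sum u_A$ with $u_A\in Z(A)$, then the vectors $Hu_A$ have disjoint supports, so $Hu_A=\mathbf 1_A\circ Hu$.

The space $\mathcal A(U)$ contains $\mathbf 1_U$. It is also closed under products. For $w,w'\in\mathcal A(U)$ and $u\in Z(U)$ we have $w'\circ u\in Z(U)$, and hence $H(w\circ w'\circ u)=w\circ w'\circ Hu$. A unital subalgebra of $\mathbb R^U$ consists of the vectors that are constant on the blocks of some partition. By the previous paragraph, this is the finest additive partition.

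Finally, let $C$ be a cell, $w\in\mathcal A(C)$ and $u\in Z(U)$. Then $H(w\circ u)=w\circ H(\mathbf 1_C\circ u)=w\circ Hu$. So $w\in\mathcal A(U)$, and $w$ is constant on $C$. ∎

The trust model for untrusted noise is
$$P=V,\qquad \mathcal W=\{C:\ C\text{ is a cell of }V\setminus S\text{ for some }S\in\mathcal S\}.\tag{1}$$

Suppose for now that $z=0$. The masks are generated in $K$ slots. In slot $i$, every node $j$ sends an independent $u^{(i)}_j\sim\mathcal N(0,\lambda^2)$. Node $j$ then computes
$$k_j=(Hu^{(j)})_j-\sum_iH_{ij}u^{(i)}_j.\tag{2}$$
The first term is what node $j$ received in slot $j$. Summing (2) gives $\sum_jk_j=0$.

**Lemma 2.** Let $C$ be a cell of any set. Given everything that $V\setminus C$ sends and receives in these slots, $k$ is Gaussian with covariance $\lambda^2\Sigma$. The matrix $\Sigma$ depends only on $H$ and $C$, and its range consists of all zero-sum vectors supported on $C$.

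*Proof.* The set $V\setminus C$ observes a linear function of $u^{(i)}$ whose kernel is $Z(C)$. Conditionally, $u^{(i)}$ is a known vector plus $\xi^{(i)}$, where the $\xi^{(i)}$ are independent isotropic Gaussians of scale $\lambda$ on $Z(C)$. Their contribution $k(\xi)$ to (2) vanishes outside $C$. For $w$ supported on $C$,
$$\langle w,k(\xi)\rangle=\sum_i\big(w\circ H\xi^{(i)}-H(w\circ\xi^{(i)})\big)_i.$$
The summands are independent. The variance is therefore zero exactly when each summand vanishes identically on $Z(C)$, that is, when $w\in\mathcal A(C)=\mathbb R\mathbf 1_C$. ∎

We combine this with the elementary bound
$$d_{\rm TV}\big(\mathcal N(0,\lambda^2\Sigma),\,\mathcal N(v,\lambda^2\Sigma)\big)\le c_\Sigma\|v\|/\lambda\qquad(v\in\operatorname{range}\Sigma).\tag{3}$$
For large $\lambda$, publishing $v+k$ thus reveals only the sum of $v$ over $C$, up to negligible error. It remains to put enough DP noise in each trusted set. As in [6], we use a covering program:
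$$\tau=\min\Big\{\sum_{a\in P}\beta_a:\ \beta\ge0,\ \ \sum_{a\in W}\beta_a\ge1\text{ for all }W\in\mathcal W\Big\}.\tag{4}$$

> **Algorithm 1: Masked DP-DL on the noiseless channel**
>
> **Inputs:** number of epochs $T$, noise level $\kappa$, mask level $\lambda$, a solution $\beta$ of (4), and a public $x_1\in\Omega$.
>
> For $t=1,\dots,T$:
> 1. Generate fresh masks $k_j\in\mathbb R^m$ by (2), one coordinate at a time.
> 2. Each node forms $v_j=\nabla f_j(x_t)+\sqrt{\beta_j}\,\eta_j$, with fresh $\eta_j\sim\mathcal N(0,\kappa^2I)$.
> 3. Add the values $v_j+k_j$ along a spanning tree directed toward node 1. Relay the total $g_t=\sum_jv_j$ to all nodes.
> 4. Each node sets $x_{t+1}=\Pi_\Omega\big(x_t-\frac2{\mu(t+1)}g_t\big)$.
>
> **Output:** the average of $x_1,\dots,x_T$ with weights proportional to $t$, rounded to a fine finite subset of $\Omega$.

All signals are scaled by a public constant to meet the power constraints. An epoch takes fewer than $3K$ slots per coordinate.

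### A. Privacy Analysis with Untrusted Noise

We need two general facts. The first is the standard product property of interactive communication.

**Lemma 3.** Suppose that several groups hold independent random elements $\omega_1,\omega_2,\dots$, which include their data. Let $M$ be a finite sequence of messages, each a function of one $\omega_l$ and of earlier messages. Then the $\omega_l$ are independent given $M$. For two groups, if $M$ is $(\epsilon,\delta)$-DP in the first group's data, then so is $(M,\omega_2)$.

*Proof.* Conditioning a product law on a function of one factor leaves a product law, so the first claim follows by induction. For the second, choose the first group's data uniformly from two neighboring inputs. The law of $\omega_2$ given $M$ does not depend on this choice. Hence $(M,\omega_2)$ is the same post-processing of $M$ under both inputs. ∎

In a *private sum*, each party $a$ supplies a real number $v_a$, one recipient learns $\sum_av_a$, and nobody learns anything else.

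**Lemma 4.** Allowing real messages and private sums in a trust model gives an equivalent model.

*Proof.* To implement a sum, each party $a$ sends an independent $u_{ab}\sim\mathcal N(0,\lambda^2)$ to every other party $b$. It then sends $v_a+\sum_b(u_{ba}-u_{ab})$ to the recipient. The sum is recovered exactly.

Fix $W$ and condition on the original execution. If the recipient is in $W$, then $P\setminus W$ receives only independent masks. Otherwise, its original view determines $\sum_{a\in W}v_a$. The masks internal to $W$ contribute a Gaussian vector that is nondegenerate on the zero-sum vectors of $\mathbb R^W$. By (3), replacing each $v_a$, $a\in W$, by their average changes the view by at most $\min\{1,c\|v\|/\lambda\}$. This is negligible by dominated convergence, since there are finitely many inputs.

It remains to remove the real messages $M_1,\dots,M_N$. Fix nested finite quantizers that generate the Borel sets, and work backward from the finite-valued output. When we reach $M_l$, later steps have fixed the precision at which it is needed. Its quantization is a finite-valued function of the sender's data, randomness and received messages.

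By martingale convergence, this function agrees with arbitrarily high probability with one that uses only finite quantizations of the received messages. Applying this under the uniform mixture of inputs gives the same conclusion on every input. Raise the precision of the earlier messages accordingly, and continue.

Now run the original and the quantized protocols with the same randomness. Except with negligible probability, every new message is the quantization of the old one. In that event each new view is a function of the old view. ∎

**Theorem 1.** With untrusted noise, for all gains, powers, noise levels and coalition families, the wireless network is equivalent to the trust model (1).

*Proof. From the network to the trust model.* Take a private wireless protocol. Fix $S\in\mathcal S$, let $U=V\setminus S$, and let $C$ be a cell of $U$. Regard $C$ and $V\setminus C$ as two groups, each holding its own data, randomness and receiver noise. They can execute the protocol by exchanging
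$$H[V\setminus C,C]\,s_C\qquad\text{and}\qquad H[C,V\setminus C]\,s_{V\setminus C}\tag{5}$$
in each slot. Let $M$ consist of these messages and the output.

We claim that the view of $S$ determines $M$. The coalition knows $s_S$ and
$$H[S,U]s_U=y_S-z_S-H[S,S]s_S.$$
It therefore knows $s$ up to a vector $u\in Z(U)$. By Lemma 1, $H(\mathbf 1_C\circ u)$ is supported on $C$, and $H(\mathbf 1_{U\setminus C}\circ u)$ is supported on $U\setminus C$. Adding $u$ to $s$ thus changes neither message in (5), which proves the claim.

It follows that $M$ is DP in $D_j$ for every $j\in C$. By Lemma 3, so is the entire wireless view of $V\setminus C$.

In the trust model, let each node $i$ obtain $(Hs)_i$ by a private sum and draw $z_i$ itself. The view of $V\setminus C$ is then exactly its wireless view. This one protocol is private for all sets in (1), and Lemma 4 converts it to bits.

*From the trust model to the network.* A node can publish a bit by relaying it along a spanning tree, one transmitter at a time, with repeated antipodal signals. Decoding errors are negligible. Up to that error, the resulting observations are a randomized function of the bit.

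Suppose that the trust protocol sends a bit $\chi$ from $a$ to $b$. Generate fresh masks by (2) with large $\lambda$. To meet the power constraints, scale the signals down, repeat each slot, and average and rescale at the receivers. The nodes obtain $k+\zeta$, where $\zeta$ depends only on receiver noise and has arbitrarily small variance.

Every node $j\ne b$ publishes
$$k_j+\zeta_j+\chi\mathbf 1\{j=a\},$$
clipped to a large interval and rounded to within $1/(8K)$. Node $b$ adds these values to $k_b+\zeta_b$ and rounds to the nearest integer. It recovers $\chi$ except with negligible probability.

Fix $C\in\mathcal W$, and give $V\setminus C$ all receiver noise in the mask slots. There are two cases.

- If $a,b\in C$, then $\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$ lies in the range described in Lemma 2. The published values are a function of $k+\chi(\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}})$ and the noise. By (3), the view of this exchange can be sampled without $\chi$, with negligible error.
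- Otherwise, $\chi$ belongs to the view of $V\setminus C$ in the trust model, and the exchange can be sampled from it.

Different exchanges use independent randomness. Hence the wireless view of $V\setminus C$ is, up to negligible error, a post-processing of its view in the trust model. Given $S\in\mathcal S$ and $j\notin S$, apply this to the cell $C$ of $V\setminus S$ that contains $j$. Since $S\subseteq V\setminus C$, Definition 1 follows. ∎

### B. Privacy Analysis with Trusted Noise

Let $L_i=\{i\}\cup\{j:H_{ij}>0\}$ consist of receiver $i$ and the nodes it hears. Let $J$ be the graph that joins two nodes whenever they lie in a common $L_i$. Introduce one helper $i^\circ$ for each receiver. The trusted sets are
$$W(C)=C\cup\{i^\circ:\ L_i\cap C\ne\emptyset\},\tag{6}$$
where $C$ ranges over the connected components of $J-S$ for $S\in\mathcal S$.

**Theorem 2.** With trusted noise, the wireless network is equivalent to the trust model (6). In particular, the gains matter only through which of them are nonzero.

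*Proof. From the network to the trust model.* In each slot, let the nodes of $L_i$ send their signals to $i^\circ$. This helper draws $z_i$ and returns $y_i$ to node $i$.

Fix $S$ and $C$, and form two groups. The first holds the data and randomness of $C$, together with $z_i$ for every $L_i$ that meets $C$. The second holds the rest. They can execute each slot as follows:

- The second group sends $s_j$ for all $j\in L_i\setminus C$ with $i\in C$.
- The first group sends $\sum_{j\in C}H_{ij}s_j+z_i$ for every $i\notin C$ such that $L_i$ meets $C$.

Every $L_i$ that meets $C$ lies in $C\cup S$. So messages of the first kind are signals of $S$. Those of the second kind equal $y_i-\sum_{j\in S}H_{ij}s_j$ with $i\in S$. The view of $S$ thus determines all messages and the output.

By Lemma 3, these remain DP in the data of $C$ when joined with the second group's holdings. Together they determine the view of $P\setminus W(C)$. Lemma 4 completes this direction.

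*From the trust model to the network.* We use four steps, whose parameters are chosen from last to first. Each trial is repeated a fixed large number of times, so that running out of accepted trials has negligible probability.

*Step 1: correlated bits on every edge $ab$ of $J$.* Let $c=\min_j\sqrt{p_j}$ and let $\eta>0$ be small.

Suppose first that one endpoint hears the other, say $H_{ba}>0$. Only $a$ transmits, sending $c\phi$ for a uniform sign $\phi$. Let $\psi$ be the sign of $y_b$. Node $b$ publishes whether $\big||y_b|-1\big|\le\eta$, and every other node $i$ publishes whether $|y_i|\le\eta$. Put $\rho=cH_{ba}/\sigma_b^2$.

Otherwise, a third node hears both endpoints. Nodes $a$ and $b$ send $c\phi$ and $-c\psi$, for independent uniform signs $\phi,\psi$. Every node $i$ publishes whether $|y_i|\le\eta$. Put $\rho=c^2\sum_iH_{ia}H_{ib}/\sigma_i^2$.

In both cases $\rho>0$, and the trial is accepted if all answers are yes. Let $y'$ be the vector $y$, with $y_b$ replaced by $|y_b|$ in the first case. Expanding the Gaussian density shows that, given acceptance, $(\phi,\psi,y')$ has density proportional to
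$$g(y')\exp\big(\rho\phi\psi+O(\eta)\big)$$
for some function $g$, uniformly on the accepted region.

Up to negligible error, $(\phi,\psi)$ is therefore independent of all other observations. Written in bits, $\phi$ is uniform and $e=\phi\oplus\psi$ is an independent Bernoulli variable with parameter $\theta=(1+\exp(2\rho))^{-1}\in(0,\frac12)$.

*Step 2: keys and multiplication triples.* This step follows the ideas of [10], [11]. From $N$ pairs, the endpoints publish the lists $(\phi_1\oplus\phi_l)_l$ and $(\psi_1\oplus\psi_l)_l$. They keep the first pair if the lists agree. The kept pair is independent of the lists and has parameter
$$\theta_N=\frac{\theta^N}{\theta^N+(1-\theta)^N}.$$
This is positive and tends to zero, so the pair is a secret key up to negligible error.

Now take four kept pairs. Each endpoint publishes the parity of its four bits, and they accept if the parities differ. Then $(e_1,\dots,e_4)$ is a uniform unit vector, except with probability $O(\theta_N^2)$. Consequently,
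$$(e_2\oplus e_4,\ e_3\oplus e_4,\ e_4)$$
consists of two uniform bits and their product. The endpoints hold uniform XOR shares of this triple, because $(\phi_2,\phi_3,\phi_4)$ is uniform and independent of $e$ and the parities. Their first bits carry no further information, being determined by their shares and parities.

*Step 3: private links.* We use Chaum's scheme [16]. To send a bit between any nodes $a$ and $b$, place a fresh key on every edge of $J$. Every node except $b$ publishes the XOR of its keys, and $a$ also adds the bit. Node $b$ can then decode.

If $a,b\in C$, flipping the bit and all keys on an $a$–$b$ path inside $C$ leaves the view of $V\setminus C$ unchanged. So the bit is hidden from $V\setminus C$.

*Step 4: helpers.* Represent node $j$ by the committee $\{j\}$ and helper $i^\circ$ by the committee $L_i$. A committee stores XOR shares of the bits that its party has sent and received.

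Parties with pairwise private links and pairwise multiplication triples can evaluate any randomized Boolean circuit with perfect security against every passive coalition [17], [18]. Since $L_i$ is a clique of $J$, Step 2 supplies these resources. The committee uses them to compute a fresh uniform sharing of the helper's next bit from its shared history. Rounding the helper's probabilities to dyadic rationals causes negligible error.

To deliver a bit, each member of the sending committee splits its share into uniform XOR subshares. It sends one to each member of the receiving committee by Step 3.

A party belongs to $W(C)$ exactly when its committee meets $C$. If both committees meet $C$, the law of the shares and subshares seen by $V\setminus C$ does not depend on the bit. Otherwise the bit is in the view of $P\setminus W(C)$, and they can be sampled from it. The views of the circuit evaluations can in turn be sampled from these shares.

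Hence the wireless view of $V\setminus C$ is, up to negligible error, a post-processing of the view of $P\setminus W(C)$. Since $S\subseteq V\setminus C$, privacy follows. ∎

From now on, $\mathcal W$ is given by (1) or (6), according to the noise model.

**Corollary 1.** The network is equivalent to the central model if and only if every two sets in $\mathcal W$ intersect.

*Proof.* The output of a private protocol is always centrally DP. Suppose that the sets intersect pairwise, so no two of their complements cover $P$. Under this condition, every randomized Boolean circuit can be evaluated over private links with perfect passive security against each complement [19]. Apply this to a dyadic approximation of the curator's mechanism.

Conversely, let $W,W'\in\mathcal W$ be disjoint. We use the known two-party separation for XOR (see [20]). Let independent uniform signs $X,X'$ be records held in $W$ and $W'$, and fix all other records. Put $\alpha=\tanh(\epsilon/2)$ for some $\epsilon>0$. With randomized response, a curator outputs a sign whose correlation with $XX'$ is $\alpha$.

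In the trust model, let $M$ consist of the output and the messages between $W$ and its complement. Both $P\setminus W$ and $P\setminus W'$ see $M$, so it is DP in both signs. If $p_\pm$ is its law given $X=\pm1$, then
$$\mathbb E\big(|\mathbb E[X|M]|-\alpha\big)_+=\frac{1-\alpha}2\sum_M\big[(p_+-e^\epsilon p_-)_++(p_--e^\epsilon p_+)_+\big]\le\delta.$$
The same holds for $X'$. By Lemma 3, the correlation of the output with $XX'$ is at most $\mathbb E\big|\mathbb E[X|M]\,\mathbb E[X'|M]\big|\le\alpha^2+2\delta$. This stays bounded away from $\alpha$ as $\delta\to0$. ∎

### C. Convergence Rate Analysis

For each instance of Assumption 2, take the infimum over private protocols of the worst-case value of $\mathbb EF(\hat x)-\min_\Omega F$, where $\hat x\in\Omega$ is the output. Let $\mathcal E$ be the supremum over instances. Let $\nu$ be the largest number of pairwise disjoint sets in $\mathcal W$, and put
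$$\mathcal E_0=\frac{G^2m}{\mu K^2n^2\epsilon^2}.$$
The equivalences let us apply the packing and covering arguments of [6] to wireless learning.

**Theorem 3.** Let $\epsilon\le1$, $0<\delta\le n^{-2}$ and $n\epsilon\ge\sqrt m$, with $n$ sufficiently large. There are absolute constants $c_1,c_2>0$ such that, in either noise model,
$$c_1\,\nu\,\mathcal E_0\le\mathcal E\le c_2\,\tau\,\mathcal E_0\ln(2/\delta).$$
If $\nu=1$, then $\tau$ can be replaced by $1$. On the noiseless channel, Algorithm 1 attains the displayed upper bound.

*Proof. Upper bound.* Run the iteration of Algorithm 1 in the trust model, using private sums. Helpers contribute only noise. Take
$$T\ge\frac{(Kn\epsilon)^2}m,\qquad\kappa^2=\frac{32TG^2\ln(2/\delta)}{(Kn\epsilon)^2}.$$
Beyond its own data and noise, $P\setminus W$ learns only $\sum_{a\in W}v_a$ in each epoch. By (4), this is a Gaussian mechanism with sensitivity $2G/(Kn)$ and variance at least $\kappa^2$.

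The $T$ mechanisms compose to $\rho$-zero-concentrated DP with $\rho=\epsilon^2/(16\ln(2/\delta))$. This implies $(\rho+2\sqrt{\rho\ln(2/\delta)},\,\delta/2)$-DP [21], and hence $(\epsilon,\delta/2)$-DP.

For unbiased gradients with second moment at most $B^2$, the stated steps and weights give excess risk at most $2B^2/(\mu(T+1))$ [22]. Here $B^2=G^2+\tau m\kappa^2$, so the risk before rounding is at most $(2+64\tau\ln(2/\delta))\mathcal E_0$.

Lemma 4 and Theorems 1 and 2 transfer this bound to the network. For Algorithm 1 itself, all transmissions after the mask slots of an epoch are functions of $v+k$. Lemma 2 and (3) therefore give privacy for large $\lambda$, exactly as in Lemma 4. If $\nu=1$, apply Corollary 1 to the same iteration with a single noise source.

*Lower bound.* By equivalence, it suffices to consider $(\epsilon,2\delta)$-private trust protocols. Let $\Omega$ be the ball of radius $\Lambda=G/(2\mu)$, and let $\ell(x;d)=\frac\mu2\|x-d\|^2$ for $d\in\{\pm\Lambda/\sqrt m\}^m$. The excess risk is $\frac\mu2\|\hat x-\frac1K\sum_j\bar d_j\|^2$, where $\bar d_j$ is the mean of $D_j$.

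In the stated range, every $(\epsilon,2\delta)$-DP estimator of the mean of $n$ such records has worst-case mean squared error at least $c\Lambda^2m/(n\epsilon)^2$ [23, Lem. 5.1]. These estimators form a convex set, and there are finitely many datasets. By the minimax theorem, some prior forces the same Bayes error on all of them.

Choose one node $j_l$ from each of $\nu$ disjoint trusted sets. Draw their datasets independently from this prior, and fix all other data. Treat each chosen set, and the set of remaining parties, as a group. Let $M$ contain the output and all messages between groups.

The complement of each chosen set sees $M$, so $\mathbb E[\bar d_{j_l}|M]$ is a DP estimator of $\bar d_{j_l}$. By Lemma 3, the chosen datasets are independent given $M$. Their conditional variances add, and so
$$\mathbb E\Big\|\hat x-\frac1K\sum_j\bar d_j\Big\|^2\ge\frac1{K^2}\sum_{l=1}^\nu\mathbb E\big\|\bar d_{j_l}-\mathbb E[\bar d_{j_l}|M]\big\|^2\ge\frac{c\,\nu\Lambda^2m}{(Kn\epsilon)^2}.\qquad∎$$

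## IV. Results for Specific Networks

Let $\mathcal S$ consist of all coalitions of size $q$, where $1\le q<K$. Call a network *central* or *local* if it is equivalent to that model. By Theorem 3, its risk is then $\mathcal E_0$ or $K\mathcal E_0$, respectively, up to constants and the factor $\ln(2/\delta)$.

**Corollary 2.** With untrusted noise, the following statements hold.

1. If $q=1$ and $K\ge3$, every network is central.
2. A fully connected network with gains $H_{ij}=h_j$ for $i\ne j$ has $\nu=\lfloor K/(K-q)\rfloor$ and $\tau=K/(K-q)$.
3. A fully connected network whose gains have a joint density is almost surely central for $q<K/2$ and local for $q\ge K/2$.
4. A network with bidirectional links and maximum degree $R$ is local for $q\ge2R-1$.
5. For every $R\ge3$ and $c>0$ there is a $g_0$ with the following property. Every $R$-regular bidirectional network with edge expansion at least $c$ and girth at least $g_0$ is central for $q\le2R-2$, whatever its positive gains.

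*Proof.* Let $U=V\setminus S$. We have $r(U)\le q$. Strong connectivity gives $r(A)\ge1$ for every nonempty $A\subsetneq V$.

1) These inequalities force $U$ to be a single cell. Any two sets of size $K-1$ intersect, so Corollary 1 applies.

2) Every nontrivial cut has rank one. The trusted sets are therefore all sets of size $K-q$, which gives the stated values.

3) Almost surely $r(A)=\min\{|A|,K-|A|\}$ for all $A$. If $q\ge K/2$, then $r(U)=|U|$, so the cells are singletons. If $q<K/2$, the ranks in any nontrivial partition of $U$ sum to at least $\min\{K-q,q+1\}>q$. Then $U$ is a single cell with more than $K/2$ nodes.

4) Fix a node $v$ and a neighbor $w$. Choose $S\not\ni v$ to contain the neighbors of $v$ and the other neighbors of $w$. This requires at most $2R-1$ nodes. Every $u\in Z(U)$ satisfies $H_{wv}u_v=(Hu)_w=0$ and $(Hu)_v=0$. Hence $\mathbf 1_{\{v\}}\in\mathcal A(U)$, and every singleton is a trusted set. The singleton constraints imply all the others.

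5) Suppose that $U$ has more than one cell. Then it has an additive partition into $A$ and $B$ with $1\le|A|\le|B|$.

The matrix $H[V\setminus A,A]$ has at least $c|A|$ nonzero entries, with at most $R$ in each row and column. A row basis must cover all nonzero columns, so $r(A)\ge c|A|/R^2$. Thus $|A|\le2R^3/c$. Put $X=S\cup A$. For large $g_0$, the set $X$ and its neighbors induce a forest.

A matrix supported on a forest has rank equal to its matching number, since each minor has at most one nonzero term. Also,
$$\operatorname{rank}H[X,B]=r(B)=r(U)-r(A)\le q-1.$$
Put $d=|X|-r(B)\ge|A|+1$. By the deficiency form of Hall's theorem, some $Y\subseteq X$ has exactly $|Y|-d$ neighbors in $B$. In particular, $|Y|\ge d$.

At least $(R-1)|Y|+1$ edges meet $Y$, and they form a forest. Counting their endpoints gives
$$(R-1)|Y|+2\le|X|+|Y|-d.$$
It follows that $|X|\ge(R-1)d+2$, and therefore
$$q=|X|-|A|\ge(R-2)|A|+R+1\ge2R-1,$$
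a contradiction. So $U$ is a single cell. Taking $g_0>4R$ ensures $|U|>K/2$, and Corollary 1 applies. ∎

Statements 2 and 3 quantify the cost of heterogeneity. With half of the nodes colluding, receiver-independent gains have $\nu=\tau=2$, whereas generic gains have $\nu=\tau=K$. For example, the first gain matrix simulated in [1] has $r(\{1,2\})=r(\{3,4\})=2$. That four-node network is central against one curious node and local against two.

Statements 4 and 5 quantify the benefit of superposition. If the same graph is built from private wires, the $R$ neighbors of a node see all its traffic, so by Lemma 3 the network is local at $q=R$. Wires thus preserve central accuracy against at most $R-1$ colluders, while the wireless channel does so against $2(R-1)$.

**Corollary 3.** With trusted noise, bidirectional links and $q=K-1$, a network is central if and only if its diameter is at most two. If it is a unit-disk graph with domination number $\Delta$, then $\Delta/25\le\nu\le\tau\le\Delta$.

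*Proof.* The sets $W(\{j\})$ and $W(\{j'\})$ are disjoint exactly when $j$ and $j'$ are at graph distance at least three. Corollary 1 gives the first claim.

The helpers of a dominating set meet every trusted set, so $\nu\le\tau\le\Delta$. A maximal independent set is dominating and thus has at least $\Delta$ nodes. By comparing areas, at most 25 of them lie within Euclidean distance two of any point. Greedy selection yields at least $\Delta/25$ nodes at pairwise graph distance at least three. ∎

A generic fully connected network with $q\ge K/2$ is therefore local with untrusted noise and central with trusted noise, however weak that noise is. Thermal and injected noise enter the per-epoch guarantee of [2] in the same way, but under collusion they are different resources.

The bounds of Theorem 3 agree up to constants and one logarithm in all these examples, although $\nu$ and $\tau$ can differ more widely in general. Theorems 1 and 2 have no such gap. They concern passive coalitions and known, fixed gains, and they place no limit on the number of slots. Their converse parts hold under every communication budget, but the construction in Theorem 2 may use very many slots.
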